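\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times,fullpage}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Robust Online Convex Optimization with I.I.D.\ Losses:\\
The Price of Discarding the Largest Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust regret is the regret that remains after $k$ of the $T$ rounds have been discarded as outliers. In general it grows linearly with $k$, but a constant fraction of outliers can be tolerated if the gradients are i.i.d.\ and the outliers are the largest among them. We ask what happens when it is the convex \emph{losses} that are i.i.d. The learner then influences which gradients are largest, and its late predictions change which of its early rounds count. We show that the minimax robust regret is $\sqrt T+(kT)^{1/3}$ for all $k\le T/2$, up to a factor $\ln^{2/3}T$. A constant fraction of outliers therefore costs $T^{2/3}$. The upper bound is dimension-free and needs no smoothness, moments or knowledge of the scale. The lower bound holds for quadratics in the plane. We also show that a learner who sees only one gradient per round does strictly worse: for $k=T/2$ and dimension $d$ up to a small power of $T$, its minimax rate is $d^{1/3}T^{2/3}$ up to logarithmic factors.
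\end{abstract}

\paragraph{keywords} Online convex optimization, outliers, empirical quantiles, minimax rates

\section{Introduction}

A few extreme gradients can ruin the guarantees of a method for online convex optimization, and a common remedy is to disregard the largest ones. \citet{vanErven2021} gave a framework in which this can be analyzed. A learner predicts $w_t$ in a convex domain of diameter $D$ and receives a convex loss $f_t$ with gradient $g_t=\nabla f_t(w_t)$. It is judged on a set $\cS$ of inlier rounds, by the \emph{robust regret}
\[
R_T(u,\cS)=\sum_{t\in\cS}\big(f_t(w_t)-f_t(u)\big).
\]
Bounds may scale with $G(\cS)=\max_{t\in\cS}\|g_t\|$, but must not depend on the size of the outliers.

They found two regimes. If any $k$ rounds may be declared outliers, the minimax rate is $DG(\cS)(\sqrt T+k)$, even for i.i.d.\ data. If the gradients are i.i.d.\ and the outliers are those above a quantile of the norm, then $O(\sqrt{T\ln T})$ is possible with linearly many outliers. I.i.d.\ gradients essentially require linear losses, however, and their extension to generalized linear models defines outliers through i.i.d.\ features. In both cases the learner has no influence on which rounds are outliers. They close by asking whether linearly many outliers, defined by the empirical quantile, can be tolerated in any setting with non-i.i.d.\ gradients.

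We study the standard model of stochastic convex optimization. \emph{If the losses $f_t$ are i.i.d.\ and the outliers are the $k$ rounds with the largest gradient norms, what is the minimax robust regret?} The difficulty is that the cutoff between inliers and outliers is no longer a parameter of the distribution that could be estimated. The cutoff determines where the learner should play, and where the learner plays, up to the last round, determines the cutoff.

The answer matches neither known regime. Let $\cS_k$ be the resulting set of inliers. In Section~\ref{sec:full} we show that the minimax robust regret, in units of $DG(\cS_k)$, lies between
\begin{equation}\label{eq:main}
\Omega\Big(\sqrt T+(kT)^{1/3}\Big)\qquad\text{and}\qquad O\Big(\sqrt T+(kT\ln^2T)^{1/3}\Big)
\end{equation}
for every $k\le T/2$ and every dimension $d\ge2$. This gives a positive answer to their closing question for general i.i.d.\ convex losses. It also shows that the $\sqrt{T\ln T}$ rate does not survive, even for quadratics.

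Our algorithm evaluates past losses at new points, as the protocol of \citet{vanErven2021} permits. For the usual minimax regret this ability brings nothing, since linearization is lossless. Section~\ref{sec:gradient} shows that here it matters. If only $g_t$ is observed, the rate for $k=T/2$ becomes
\begin{equation}\label{eq:maingrad}
d^{1/3}T^{2/3}
\end{equation}
up to logarithmic factors, for $d$ up to order $T^{1/10}$. In any dimension it is at most $T^{4/5}\ln^{2/5}T$.

\paragraph{Related Work}
To our knowledge, the best earlier bound for our problem is the adversarial $O(\sqrt T+k)$ of \citet{vanErven2021}. Later work treats unconstrained domains \citep{ZhangCutkosky2025} and dynamic regret with an unknown number of outliers \citep{Barik2024}, still at a cost linear in $k$. Quantiles of gradient norms or of losses are also used for clipping and filtering in stochastic gradient descent \citep{Andrew2021,MeradGaiffas2024,ShulginRichtarik2024,Haddock2026}. Those analyses concern convergence for a fixed objective under regularity assumptions. They do not bound regret on a set of rounds that the trajectory selects.

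We borrow several ideas. For a fixed cutoff, the distributions that we compute solve an expected variational inequality in the sense of \citet{ZhangEVI2025}. It is known that such solutions can be obtained from no-regret learning or from cutting planes; see also \citet{Nemirovski2010}. Our task is to make the cutoff consistent with the solution. We reuse one sample for many adaptive tests by arguing that the outcomes are predictable, in the spirit of \citet{BlumHardt2015} and \citet{Impagliazzo2022}. One step adapts the analysis of gradient descent with delays \citep{QuanrudKhashabi2015}. The exponent $2/3$ is familiar from partial monitoring \citep{CesaBianchi2006}, where information is costly. In \eqref{eq:main} information is free, and the cost comes from having to commit early.

\paragraph{Outline}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:full} proves both sides of \eqref{eq:main}. Section~\ref{sec:gradient} states the results behind \eqref{eq:maingrad}, which are proved in the appendix, and Section~\ref{sec:conclusion} lists what remains open.

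\section{Setting and Notation}\label{sec:setting}

Norms are Euclidean. The domain $\cW\subset\RR^d$ is compact and convex with diameter $D>0$. We write $\Pi$ for the projection onto $\cW$ and fix a point $w_\circ\in\cW$. Let $f:\cW\to\RR$ be a random convex function, equipped with a jointly measurable choice of subgradients $\nabla f:\cW\to\RR^d$. The losses $f_1,\dots,f_T$ are independent copies of $f$. The learner knows $\cW$, $T\ge2$ and $k\le T/2$, and may randomize. After predicting $w_t$ it observes the maps $f_t$ and $\nabla f_t$ under \emph{full information}, and only $g_t=\nabla f_t(w_t)$ under \emph{gradient feedback}.

Our only distributional assumption serves to exclude ties: for each $w$, the law of $\|\nabla f(w)\|$ has no atoms. The set $\cS_k$ of the $T-k$ rounds with the smallest $\|g_t\|$ is then almost surely well defined. We measure performance by
\[
\rho_T=\frac{\max_{u\in\cW}R_T(u,\cS_k)_+}{D\,G(\cS_k)}\in[0,T],
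\]
where $x_+=\max\{x,0\}$. Throughout, $L=\lceil10\ln T\rceil$, we set $0/0=0$, and the constants $c,C>0$ and those in $O(\cdot)$ are universal.

For a threshold $\tau\ge0$ and a finitely supported distribution $\mu$ on $\cW$, define the truncated gradient, the tail mass and the normalized regret per round by
\begin{align*}
v(w,\tau)&=\ex\big[\nabla f(w)\ind\{\|\nabla f(w)\|\le\tau\}\big],\\
q(\mu,\tau)&=\int\pr\big(\|\nabla f(w)\|>\tau\big)\,d\mu(w),\\
r(\mu,\tau)&=\frac1{D\tau}\max_{u\in\cW}\Big(\int(w-u)^\top v(w,\tau)\,d\mu(w)\Big)_+ .
\end{align*}
Both $q$ and $r$ lie in $[0,1]$. For fixed $\tau$, $q$ is affine and $r$ is convex in $\mu$.

We recall that online gradient descent (OGD), $x_{t+1}=\Pi(x_t-\eta Dz_t)$, satisfies
\begin{equation}\label{eq:ogd}
\sum_{t=s}^N(x_t-u)^\top z_t\le\frac D{2\eta}+\frac{\eta D}2\sum_{t=s}^N\|z_t\|^2
\qquad\text{for all $s\le N$ and $u\in\cW$}
\end{equation}
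\citep{Zinkevich2003}. For $0\le a_1\le\dots\le a_N\le\tau$ and real $c_t$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t=1}^Na_tc_t\le\tau\max_{s\le N}\Big(\sum_{t=s}^Nc_t\Big)_+ .
\end{equation}

\section{Robustness with Full Information}\label{sec:full}

\subsection{Upper Bounds}

We look for a pair $(\mu,\tau)$ with $r(\mu,\tau)\approx0$ and $q(\mu,\tau)\approx k/T$. Predictions drawn from $\mu$ then have small regret below $\tau$, and they make $\tau$ the approximate cutoff. The following lemma links these population quantities to samples.

\begin{lemma}\label{lem:conc}
Fix $\tau\ge0$. For $i=1,\dots,n$, draw $x_i$ from a distribution $\mu_i$ determined by the past, and let $g_i$ be the gradient at $x_i$ of a fresh copy of $f$. Let $\mu=\frac1n\sum_i\mu_i$. With probability at least $1-4e^{-L}$, the fraction of $i$ with $\|g_i\|>\tau$ is within $\sqrt{L/n}$ of $q(\mu,\tau)$, and for all $u\in\cW$
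\[
\Big|\frac1n\sum_{i=1}^n(x_i-u)^\top g_i\ind\{\|g_i\|\le\tau\}-\int(w-u)^\top v(w,\tau)\,d\mu(w)\Big|\le6D\tau\sqrt{L/n}.
\]
\end{lemma}

\begin{proof}
The first claim is the Azuma--Hoeffding inequality. For the second, define $\Lambda(x,g)=\big((x-w_\circ)^\top g/D,\ g\big)\in\RR^{d+1}$. Then
\begin{equation}\label{eq:lift}
(x-u)^\top g=\big\langle\Lambda(x,g),(D,w_\circ-u)\big\rangle,\quad
\|\Lambda(x,g)\|\le\sqrt2\|g\|,\quad \|(D,w_\circ-u)\|\le\sqrt2D .
\end{equation}
A Hilbert space martingale with $n$ increments of norm at most $B$ ends with norm at most $B\sqrt{2nL}$, except with probability $2e^{-L}$ \citep[Theorem~3.5]{Pinelis1994}. Apply this to the conditionally centered vectors $\Lambda(x_i,g_i\ind\{\|g_i\|\le\tau\})$, with $B=2\sqrt2\tau$.
\end{proof}

A \emph{plan} is a triple $\pi=(\mu,\tau,h)$, in which $h\in[0,1]$ is an estimate of $q(\mu,\tau)$. Given a target $\beta\in(0,1]$, the plan is \emph{heavy} if $h\ge\beta$ and \emph{light} otherwise. The \emph{mixture} of a heavy plan $(\mu_1,\tau,h_1)$ and a light plan $(\mu_2,\tau,h_2)$ with the same threshold is
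\begin{equation}\label{eq:mix}
\big(\lambda\mu_1+(1-\lambda)\mu_2,\ \tau,\ \beta\big),\qquad\text{where }\lambda=\frac{\beta-h_2}{h_1-h_2}\le\frac\beta{h_1}.
\end{equation}

A \emph{trial} at $\tau>0$ runs OGD on $n$ losses, starting from $w_\circ$, with $\eta=1/\sqrt n$ and $z_i=g_i\ind\{\|g_i\|\le\tau\}/\tau$. It returns the plan $(\mu,\tau,h)$, where $\mu$ is uniform on the iterates and $h$ is the fraction of gradients with norm above $\tau$. If $\tau$ is independent of these losses, then \eqref{eq:ogd} and Lemma~\ref{lem:conc} show that, with probability at least $1-4e^{-L}$,
\begin{equation}\label{eq:trial}
|q(\mu,\tau)-h|\le\sqrt{L/n}\qquad\text{and}\qquad r(\mu,\tau)\le7\sqrt{L/n}.
\end{equation}

Algorithm~\ref{alg:search} uses trials on past losses to find a heavy and a light plan with a common threshold. The learner, Algorithm~\ref{alg:learner}, calls it once per epoch.

\begin{algorithm2e}[htb]
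\caption{SEARCH$(\pi_0,\beta,n)$}\label{alg:search}
\KwIn{Target $\beta$, heavy plan $\pi_0=(\mu_0,\tau_0,h_0)$, and $3N$ losses, where $N=Ln$}
Split the losses into $L$ blocks of size $n$ and two lists $\phi_1,\dots,\phi_N$ and $\psi_1,\dots,\psi_N$\;
Set $(a,b)=(\tau_0,\infty)$, $\pi_{\rm left}=\pi_0$, $x_1=w_\circ$ and $\eta=1/(L\sqrt N)$\;
\For{$t=1,\dots,N$}{
 Set $(a_t,b_t)=(a,b)$, and $g_{t,i}=\nabla\phi_t(x_i)$ for $i\le t$\;
 Set $I_{t,t}=\ind\{\|g_{t,t}\|\le a_t\}$, and $I_{t,i}=\ind\{a_{t-1}<\|g_{t,i}\|\le a_t\}$ for $i<t$\;
 Set $z_t=\sum_{i\le t}I_{t,i}\,g_{t,i}/a_t$ and $x_{t+1}=\Pi(x_t-\eta Dz_t)$\;
 \For{$i=1,\dots,t$}{
  \If{$\tau:=\|g_{t,i}\|$ lies in $(a,b)$}{
   \emph{Probe} $\tau$: run a trial at $\tau$ on each of the $L$ blocks\;
   If all $L$ plans are heavy, set $a=\tau$ and store the first as $\pi_{\rm left}$\;
   If all $L$ plans are light, set $b=\tau$ and store the first as $\pi_{\rm right}$\;
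   If both kinds occur, \Return the mixture of a heavy and a light one\;
  }
 }
}
Let $\nu$ be uniform on $x_1,\dots,x_N$, and $h=\frac1N\#\{i:\|\nabla\psi_i(x_i)\|>b\}$\;
If $h<\beta$, \Return the mixture of $\pi_{\rm left}$ and $(\nu,a,h)$\;
Otherwise (so that $b<\infty$), \Return the mixture of $(\nu,b,h)$ and $\pi_{\rm right}$\;
\end{algorithm2e}

\begin{algorithm2e}[htb]
\caption{Learner for I.I.D.\ Losses}\label{alg:learner}
If $k<1000L\sqrt T$, run OGD with the top-$k$ filter of \citet{vanErven2021} instead\;
Set $\kappa=k/T$, $\epsilon=(\kappa L^2/T)^{1/3}$ and $J=\max\{1,\lfloor\log_3(1/\kappa)\rfloor\}$\;
Set $\epsilon_j=2^{J-j}\epsilon$ and $n_j=\lceil L/\epsilon_j^2\rceil$\;
Set $T_j=3Ln_{j+1}$ for $0\le j<J$, and $T_J=T-\sum_{j<J}T_j$\;
Set $\beta_j=3^{J-j}(k/T_J+8\epsilon)$ for $1\le j\le J$, and $\pi_0=(\delta_{w_\circ},0,1)$\;
\For{epoch $j=0,\dots,J$}{
 For $T_j$ rounds, draw $w_t$ independently from $\mu_j$, where $\pi_j=(\mu_j,\tau_j,h_j)$\;
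 If $j<J$, compute $\pi_{j+1}=\mathrm{SEARCH}(\pi_j,\beta_{j+1},n_{j+1})$ on the losses of epoch $j$\;
}
\end{algorithm2e}

\begin{theorem}\label{thm:upper}
For every dimension, domain, loss distribution and $k\le T/2$, Algorithm~\ref{alg:learner} guarantees
\[
\ex[\rho_T]\le C\Big(\sqrt T+(kT\ln^2T)^{1/3}\Big).
\]
\end{theorem}

The proof rests on three ideas. First, bisection alone does not suffice. It keeps a heavy plan at $a$ and a light plan at $b$, but without regularity the gradient norms of both plans may concentrate inside $(a,b)$, however short this interval becomes. We therefore build a third distribution $\nu$ whose norms avoid $(a,b)$. It is valid at both ends, and can be mixed with whichever plan is of the opposite kind. Gradients at old points $x_i$ are added to the update once $a$ has moved past their norms, which acts like a polylogarithmic delay.

Second, the same $L$ blocks serve for all probes. As long as they agree, their verdict is with high probability a function of the threshold alone, so the search cannot overfit them. When they disagree, the search is finished.

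Third, the learner has to predict while it collects data. Early epochs aim for inflated tail masses, so that each plan is heavy in the next search. Thresholds then only increase, and a round that was below its threshold when played never turns into an outlier.

The first two ideas give the following lemma.

\begin{lemma}\label{lem:search}
Let $n\ge L$, $3Ln\le T$ and $\varepsilon=\sqrt{L/n}$. For a fixed heavy plan $\pi_0$, SEARCH returns a plan $(\mu,\tau,\beta)$ with $\tau\ge\tau_0$ such that
\begin{align*}
|q(\mu,\tau)-\beta|&\le\frac\beta{h_0}|q(\mu_0,\tau_0)-h_0|+2\varepsilon\qquad\text{with probability at least $1-T^{-4}$},\\
\ex[r(\mu,\tau)]&\le\frac\beta{h_0}\,r(\mu_0,\tau_0)+26\varepsilon .
\end{align*}
\end{lemma}

\begin{proof}
\emph{A reference run.} Call a threshold $\tau$ heavy if a trial at $\tau$ on $n$ fresh losses returns a heavy plan with probability at least $1/2$, and light otherwise. The \emph{reference run} is Algorithm~\ref{alg:search} with every probe replaced by this deterministic classification. It never stops early, and its points and thresholds depend only on $\phi_1,\dots,\phi_N$.

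It probes at most $N^2$ thresholds, and these are independent of the blocks. Outside an event of probability $N^2(2^{-L}+4Le^{-L})$, the following therefore holds at each of them: all $L$ trials satisfy \eqref{eq:trial}, and at least one agrees with the classification. By induction over the probes, the actual run then follows the reference run until it returns. From now on $x_t,a_t,b_t,\nu$ and $h$ belong to the reference run, and $(a,b)$ is its final interval.

\emph{Unresolved mass.} For $i\le t$ define
\[
m_{t,i}=\pr_f\big(a_t<\|\nabla f(x_i)\|\le b_t\big),\qquad M_t=\sum_{i\le t}m_{t,i}.
\]
Given $\phi_1,\dots,\phi_{i-1}$, the $s=t-i$ norms $\|g_{i,i}\|,\dots,\|g_{t-1,i}\|$ are i.i.d.\ copies of $\|\nabla f(x_i)\|$. None of them lies in $(a_t,b_t)$. Hence $m_{t,i}$ is at most the largest of the $s+1$ spacings of $s$ uniform points in $[0,1]$. For $s\ge1$, this exceeds $L/s$ with probability at most $(s+1)e^{-L}$. Outside an event of probability $N^3e^{-L}$, we get
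\begin{equation}\label{eq:mass}
M_t\le1+L(1+\ln N)\le L^2\qquad\text{for all $t\le N$}.
\end{equation}
Also $|h-q(\nu,b)|\le\varepsilon$ outside an event of probability $2e^{-L}$, where $q(\nu,\infty)=0$. Let $\mathcal E$ be the event that none of the failures so far occurs. Since $L\le N\le T/3$, we have $\pr(\mathcal E)\ge1-T^{-4}$.

Let $\tau\in[a,b]$ be finite, and note that $\varepsilon=L/\sqrt N\le1$. On $\mathcal E$,
\begin{equation}\label{eq:qnu}
|q(\nu,\tau)-h|\le\varepsilon+M_N/N\le2\varepsilon .
\end{equation}

\emph{Size of the updates.} Let $p_{t,i}$, $\bar g_{t,i}$ and $\bar z_t$ be the conditional expectations of $I_{t,i}$, $I_{t,i}g_{t,i}$ and $z_t$ given $\phi_1,\dots,\phi_{t-1}$. These losses determine $x_t$ and $a_t$. Telescoping over $t$ therefore gives, for each $i$ and each $j$,
\begin{equation}\label{eq:telescope}
\sum_{t=i}^N\bar g_{t,i}=v(x_i,a_N),\qquad
\sum_{t=i}^Np_{t,i}\le1,\qquad
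\sum_{i\le j}\sum_{t>j}p_{t,i}\le M_j .
\end{equation}
Let $Z_t=\sum_{i\le t}I_{t,i}$, so that $\|z_t\|\le Z_t$ and $\ex\sum_tZ_t\le N$. The lags $t-i$ of the nonzero terms of $Z_t$ are distinct nonnegative integers, so $Z_t^2\le\sum_i(2(t-i)+1)I_{t,i}$. Summing the last inequality of \eqref{eq:telescope} over $j$ gives $\sum_{t,i}(t-i)p_{t,i}\le\sum_jM_j$. Hence
\begin{equation}\label{eq:variance}
\ex\sum_tZ_t^2\le N+2\,\ex\sum_jM_j\le N+2NL^2+2N^2T^{-4}\le3NL^2 .
\end{equation}

\emph{Regret of $\nu$.} By \eqref{eq:telescope}, for every $u\in\cW$,
\[
\sum_{i=1}^N(x_i-u)^\top v(x_i,\tau)\le
\sum_{t=1}^Na_t(x_t-u)^\top\bar z_t+\sum_{i<t\le N}(x_i-x_t)^\top\bar g_{t,i}+D\tau M_N .
\]
In the second sum, $\|x_i-x_t\|\le\eta D\sum_{j=i}^{t-1}Z_j$ and $\|\bar g_{t,i}\|\le\tau p_{t,i}$. By \eqref{eq:telescope}, that sum is at most $\eta D\tau\sum_jZ_jM_j$. To the first sum we apply \eqref{eq:abel}. We then split $\bar z_t=z_t+(\bar z_t-z_t)$, and use \eqref{eq:ogd} for the first part and \eqref{eq:lift} for the second. Together with \eqref{eq:mass}, this shows that on $\mathcal E$ we have $r(\nu,\tau)\le Y$ for all finite $\tau\in[a,b]$, where
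\[
NY=\frac1{2\eta}+\frac\eta2\sum_tZ_t^2+2\sqrt2\max_{s\le N}\Big\|\sum_{t\le s}\Lambda(x_t,z_t-\bar z_t)\Big\|+\eta L^2\sum_tZ_t+L^2 .
\]
By Doob's $L^2$ inequality and \eqref{eq:variance}, the maximum has expectation at most $2\sqrt{6NL^2}$. Thus
\[
\ex[Y]\le\big(\tfrac12+\tfrac32+8\sqrt3+1+1\big)\varepsilon\le18\varepsilon .
\]

\emph{The output.} On $\mathcal E$, the actual run returns a mixture of two plans. Each is either $\pi_0$, or a trial that satisfies \eqref{eq:trial}, or $(\nu,\tau,h)$ with $\tau\in\{a,b\}$. By \eqref{eq:mix}, the weight of $\pi_0$ is at most $\beta/h_0$. The claim for $q$ now follows from \eqref{eq:trial} and \eqref{eq:qnu}. By convexity, $r(\mu,\tau)\le(\beta/h_0)r(\mu_0,\tau_0)+7\varepsilon+Y$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $T^{-4}\le\varepsilon$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
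OGD with the top-$k$ filter guarantees $R_T(u,\cS)=O(DG(\cS)(\sqrt T+k))$ simultaneously for all $u$ and all $\cS$ with $T-|\cS|\le k$ \citep[Theorem~1 and Corollary~2]{vanErven2021}. If $k<1000L\sqrt T$, then $k\le100(kTL^2)^{1/3}$ and we are done. Otherwise $\epsilon\le\kappa/100$, and it suffices to show that $\ex[\rho_T]=O(\epsilon T)$.

Since $L^2/\epsilon^2=\epsilon T/\kappa$, the early epochs have lengths
\begin{equation}\label{eq:lengths}
T_j\le24\cdot4^{j-J}\epsilon T/\kappa\qquad(j<J).
\end{equation}
Hence $T_J\ge0.9T$, $\sqrt{L/T_J}\le\epsilon$ and $\sum_j\sqrt{LT_j}=O(\epsilon T)$. For $j\ge1$ we also have $\beta_j\le2\cdot3^{J-j}\kappa\le1$ and $\epsilon_j\le3^{J-j}\kappa/100\le1$. The losses of epoch $j$ are independent of $\pi_j$, so Lemma~\ref{lem:search} applies to every call.

The initial plan is exact: $q(\mu_0,0)=1$ and $r(\mu_0,0)=0$. In each later call, the factor $\beta/h_0$ of the lemma equals $1/3$. As $\epsilon_{j-1}=2\epsilon_j$, induction gives
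\[
|q(\mu_j,\tau_j)-\beta_j|\le6\epsilon_j\qquad\text{and}\qquad\ex[r(\mu_j,\tau_j)]\le78\epsilon_j\qquad(1\le j\le J),
\]
where the bounds on $q$ hold together with probability at least $1-JT^{-4}$. We work on the event that they hold and that the conclusions of Lemma~\ref{lem:conc} hold for the predictions of every epoch. Its complement contributes $O(1)$ to $\ex[\rho_T]$.

Let $K_j$ count the rounds of epoch $j$ with $\|g_t\|>\tau_j$. The choice of $\beta_J$ gives
\[
k<K_J\le k+15\epsilon T .
\]
For $j<J$ we have $K_j\le3^{J-j+1}\kappa T_j+\sqrt{LT_j}$. This includes $j=0$, because $3^{J+1}\kappa\ge1$. By \eqref{eq:lengths}, $\sum_{j<J}K_j=O(\epsilon T)$.

Since $K_J>k$, some inlier has norm above $\tau_J=\max_j\tau_j$. Therefore $\tau_j\le G(\cS_k)$ for all $j$, and every round with norm at most its epoch's threshold is an inlier. There are exactly $\sum_jK_j-k$ other inliers, each with regret at most $DG(\cS_k)$. Convexity of the losses and Lemma~\ref{lem:conc} now give
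\begin{equation}\label{eq:account}
\rho_T\le\sum_{j=1}^J\Big(T_j\,r(\mu_j,\tau_j)+6\sqrt{LT_j}\Big)+\sum_{j=0}^JK_j-k .
\end{equation}
Finally, $\sum_jT_j\epsilon_j=O(\epsilon T)$ by \eqref{eq:lengths}, so taking expectations completes the proof.
\end{proof}

\noindent\textbf{Size of the Inliers} Suppose that $\pr(\|\nabla f(w)\|>\Gamma)\le k/(2T)$ for all $w$. A Chernoff bound then gives $G(\cS_k)\le\Gamma$ with probability at least $1-e^{-k/6}$. So the regret scales with a quantile of the gradient norms, however heavy their tails are.

\smallskip
\noindent\textbf{Run-Time} The learner uses $O(T^3)$ gradient evaluations and projections. We have not tried to optimize this.

\subsection{Lower Bounds}

Restricting the outliers to the largest gradients is of no help against adversarial losses. To see this, take $\cW=[-1,1]$ and linear losses whose first $k$ slopes are independent and uniform on $\{-1,3\}$. Continue with slopes $0$ and $4$, using either $k$ fours or as many fours as there were slopes $-1$. In the first case only the fours are outliers, and the expected regret against $u=-1$ is $\sum_{t\le k}\ex[1+w_t]$. In the second case the threes are outliers too, and the expected regret against $u=1$ is $\frac12\sum_{t\le k}\ex[1-w_t]$. One of these is at least $2k/3$.

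For i.i.d.\ losses, Theorem~\ref{thm:upper} is tight up to its logarithm.

\begin{theorem}[Lower Bound for Quadratics]\label{thm:lower}
Let $\cW=[0,\frac12]\times[0,1]$, $T\ge C$ and $k\le T/2$. For every learner with full information, there is a distribution over convex polynomials of degree at most two, with gradient norms at most $3$ on $\cW$, such that
\[
\ex\Big[\max_{u\in\cW}R_T(u,\cS_k)\Big]\ge c\Big(\sqrt T+(kT)^{1/3}\Big).
\]
Consequently, $\ex[\rho_T]$ is at least of the same order.
\end{theorem}

Write $w=(x,y)$. In the construction, the learner's choices of $y$ over the whole game set the cutoff, and the cutoff decides which $x$ was correct from the first round on. A weak signal indicates which $y$ is better. By the time the learner can read it, the learner has already bet on a value of $x$.

\begin{proof}
Let $U$ be uniform on $[0,1]$ and let $\zeta$ be an independent uniform sign. If $k<\sqrt T$, take $f(x,y)=\zeta(1+U)y$. Then $\cS_k$ is independent of the signs, so the learner's expected loss on $\cS_k$ is zero. Khintchine's inequality gives expected regret $\Omega(\sqrt T)$, which suffices.

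Now let $k\ge\sqrt T$. Set $p=3k/(4T)$, $n=\lfloor\frac12(T^2/k)^{2/3}\rfloor\le T$ and $\epsilon=1/(2\sqrt n)$, so that $pn\le\epsilon T$. For a hidden $s\in\{-1,1\}$, let $\xi$ be an independent sign with mean $s\epsilon$. With $\alpha=2\sqrt{1+U/T^2}$, take
\[
f(x,y)=\begin{cases}
-\alpha x&\text{with probability $p$ (type A)},\\
\zeta\alpha x+y^2/(2T)&\text{with probability $p$ (type B)},\\
\frac p{1-2p}x^2+\xi Uy&\text{with probability $1-2p\ge\frac14$ (type C)}.
\end{cases}
\]
Gradients of type C have norm below $2$. The others have squared norm $4+4\ell/T^2$, where $\ell=U$ for type A and $\ell=U+y^2/4$ for type B.

For $\theta\in[\frac14,\frac12]$, let $\cS(\theta)$ consist of the rounds of type C and the rounds with $\ell\le\theta$. Given the past and $w_t=(x_t,y_t)$, round $t$ lies outside $\cS(\theta)$ with probability $p(2-2\theta+y_t^2/4)$.

When evaluating losses we may replace $\alpha$ by $2$ and drop $y^2/(2T)$, at a total cost of $O(1)$. The regret on $\cS(\theta)$ against $u=(\theta,y^*)$, with $y^*=(1-s)/2$, then has two parts. In round $t$, the $x$-part has conditional mean
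\[
p(x_t^2-\theta^2)-2p\theta(x_t-\theta)=p(x_t-\theta)^2 .
\]
The $y$-part does not depend on $\theta$. Its total expectation is at least $\frac18\epsilon T\,\ex[\Delta]$, where $\Delta=\frac1T\sum_t|y_t-y^*|$.

The terms of the $x$-part and of $T-|\cS(\theta)|$ are bounded and have conditional variance $O(p)$. By Bernstein's inequality for martingales \citep{Freedman1975}, with probability at least $1-1/T$ both sums are within $O(\sqrt{k\ln T})$ of their summed conditional means, for all multiples $\theta$ of $1/T$ in $[\frac14,\frac12]$. Let $\hat\theta$ be the multiple closest to $\frac13+\frac1{8T}\sum_ty_t^2$. On this event $T-|\cS(\hat\theta)|=k+O(\sqrt{k\ln T})$. The sets $\cS(\hat\theta)$ and $\cS_k$ are nested, so they differ in $O(\sqrt{k\ln T})$ rounds. Hence
\[
\ex\Big[\max_uR_T(u,\cS_k)\Big]\ge p\sum_{t=1}^n\ex(x_t-\hat\theta)^2+\frac{\epsilon T}8\ex[\Delta]-O(\sqrt{k\ln T}).
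\]

Let $\theta_s=\frac13+\frac{y^*}8$. Then $|\hat\theta-\theta_s|\le\Delta/4+1/T$, which implies
\[
(x_t-\hat\theta)^2\ge\tfrac12(x_t-\theta_s)^2-\Delta/8-2/T^2 .
\]
Since $pn\le\epsilon T$, the terms in $\Delta$ have a nonnegative sum. We are left with
\[
\ex\Big[\max_uR_T(u,\cS_k)\Big]\ge\frac p2\sum_{t=1}^n\ex(x_t-\theta_s)^2-O(\sqrt{k\ln T}).
\]
The laws of the first $n$ losses for $s=\pm1$ have Kullback--Leibler divergence at most $3n\epsilon^2=3/4$. By Pinsker's inequality, their total variation distance is below $2/3$. As $|\theta_1-\theta_{-1}|=1/8$, each expectation in the sum is at least $\frac16\cdot16^{-2}$ on average over $s$. The theorem follows, because $pn$ is of order $(kT)^{1/3}$ and $\sqrt{k\ln T}\le(kT)^{1/3}\,T^{-1/6}\sqrt{\ln T}$.
\end{proof}

\section{Robustness with Gradient Feedback}\label{sec:gradient}

Under gradient feedback, trials have to be played in real rounds and their losses cannot be reused. Linearly many outliers can still be tolerated.

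\begin{theorem}\label{thm:gradupper}
For every domain and $k\le T/2$, there is a learner with gradient feedback that guarantees, for every loss distribution,
\[
\ex[\rho_T]\le C\min\Big\{d^{1/3}T^{2/3}\ln T,\ \ T^{4/5}\ln^{2/5}T\Big\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:gradupper}, follows Algorithm~\ref{alg:search}. For the first bound it constructs $\nu$ by cutting planes, which keeps the number of trials nearly linear in $d$. The factor $d^{1/3}$ is necessary.

\begin{theorem}\label{thm:gradlower}
Let $k=T/2$ and $C\ln T\le d\le T^{1/10}/C$. There is a domain in $\RR^d$ on which, for every learner with gradient feedback, some loss distribution forces
\[
\ex[\rho_T]\ge c\,d^{1/3}T^{2/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gradlower}. It hides the only good cutoff among $2^{\Omega(d)}$ candidates. All other cutoffs give regret of order $\epsilon T$. Each round reveals $O(\epsilon^2)$ bits about the good one, and a constant fraction of the revealing rounds turn out to be costly if the learner ends up using it. Balancing $\epsilon T$ against $d/\epsilon^2$ gives the rate.

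\smallskip
\noindent\textbf{Separation} At the largest permitted $d$, gradient feedback forces regret of order $T^{7/10}$, while Theorem~\ref{thm:upper} achieves $O((T\ln T)^{2/3})$ on the same instances. For $2\le d\le C\ln T$, Theorem~\ref{thm:lower} already matches Theorem~\ref{thm:gradupper} at $k=T/2$ up to logarithms.

\smallskip
\noindent\textbf{Shape of the Domain} The domain in Theorem~\ref{thm:gradlower} lies in a hyperplane, and the construction controls the norms through the component of the subgradient normal to it. Theorem~\ref{thm:lower} needs no such device.

\section{Conclusion and Future Work}\label{sec:conclusion}

When the $k$ largest gradients of i.i.d.\ convex losses are discarded, the minimax robust regret is $\sqrt T+(kT)^{1/3}$ up to a factor $\ln^{2/3}T$. For $k\gg\sqrt T$ this lies strictly between the rates for i.i.d.\ gradients and for adversarial losses.

We do not know whether the logarithm is needed, what the rate is for $d=1$, or what happens for other norms. Under gradient feedback, the dimension-free exponent for $k=T/2$ lies between $7/10$ and $4/5$. Its value is open, as are the dependence on $k$ and a version of Theorem~\ref{thm:gradlower} for the ball.

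\begin{thebibliography}{99}

\bibitem[Andrew et~al.(2021)]{Andrew2021}
G.~Andrew, O.~Thakkar, H.~B. McMahan and S.~Ramaswamy. Differentially private learning with adaptive clipping. \emph{NeurIPS}, 2021.

\bibitem[Barik et~al.(2024)]{Barik2024}
A.~Barik, A.~Krishna and V.~Y.~F. Tan. LEARN: An invex loss for outlier oblivious robust online optimization. arXiv:2408.06297, 2024.

\bibitem[Blum and Hardt(2015)]{BlumHardt2015}
A.~Blum and M.~Hardt. The Ladder: A reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.

\bibitem[Cesa-Bianchi et~al.(2006)]{CesaBianchi2006}
N.~Cesa-Bianchi, G.~Lugosi and G.~Stoltz. Regret minimization under partial monitoring. \emph{Mathematics of Operations Research}, 31(3), 2006.

\bibitem[van Erven et~al.(2021)]{vanErven2021}
T.~van Erven, S.~Sachs, W.~M. Koolen and W.~Kot{\l}owski. Robust online convex optimization in the presence of outliers. \emph{COLT}, PMLR 134:4174--4194, 2021. arXiv:2107.01881.

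\bibitem[Freedman(1975)]{Freedman1975}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.

\bibitem[Gr\"unbaum(1960)]{Grunbaum1960}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10(4), 1960.

\bibitem[Haddock et~al.(2026)]{Haddock2026}
J.~Haddock, A.~Ma and E.~Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

\bibitem[Impagliazzo et~al.(2022)]{Impagliazzo2022}
R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.

\bibitem[Kitaev(1995)]{Kitaev1995}
A.~Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

\bibitem[Merad and Ga\"iffas(2024)]{MeradGaiffas2024}
I.~Merad and S.~Ga\"iffas. Robust stochastic optimization via gradient quantile clipping. \emph{TMLR}, 2024. arXiv:2309.17316.

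\bibitem[Nemirovski et~al.(2010)]{Nemirovski2010}
A.~Nemirovski, S.~Onn and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[Pinelis(1994)]{Pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.

\bibitem[Quanrud and Khashabi(2015)]{QuanrudKhashabi2015}
K.~Quanrud and D.~Khashabi. Online learning with adversarial delays. \emph{NeurIPS}, 2015.

\bibitem[Shulgin and Richt\'arik(2024)]{ShulginRichtarik2024}
E.~Shulgin and P.~Richt\'arik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916, 2024.

\bibitem[Zhang et~al.(2025)]{ZhangEVI2025}
B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer and T.~Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

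\bibitem[Zhang and Cutkosky(2025)]{ZhangCutkosky2025}
J.~Zhang and A.~Cutkosky. Unconstrained robust online convex optimization. \emph{ICML}, PMLR 267:74756--74786, 2025.

\bibitem[Zinkevich(2003)]{Zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:gradupper} from Section~\ref{sec:gradient}}\label{app:gradupper}

\begin{proof}
For the first bound take $\epsilon=L(d/T)^{1/3}$ and $N=\lceil3d\ln(1/\epsilon)\rceil$. For the second take $\epsilon=(L^2/T)^{1/5}$ and $N=\lceil\epsilon^{-2}\rceil$. We show that $\ex[\rho_T]=O(\epsilon T)$, so we may assume that $\epsilon$ is below a small constant. Let $n=\lceil L/\epsilon^2\rceil$. The learner explores for
\[
E=Nn(4+\lceil\log_2n\rceil)=O(\epsilon T)
\]
rounds, playing $w_\circ$ in any that it does not need. We may assume $E\le T/4$. The target is $\beta=k/(T-E)+4\epsilon\le1$.

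Start with $(a,b)=(0,\infty)$ and $\pi_{\rm left}=(\delta_{w_\circ},0,1)$. A probe at $\tau$ is now a single trial, played on $n$ new rounds. If it is heavy, it replaces $a$ and $\pi_{\rm left}$. Otherwise it replaces $b$ and $\pi_{\rm right}$. For $i=1,\dots,N$, with $x_i$ specified below, the learner proceeds as follows.
\begin{enumerate}
\item Play $x_i$ for $n$ rounds and record the gradient norms.
\item Repeatedly probe a median of the recorded norms in $(a,b)$, until none is left there. This takes at most $1+\log_2n$ probes. Call the resulting interval $(a_i,b_i)$.
\item Play $x_i$ for $n$ more rounds, and let $\hat v_i$ be the average of $g_t\ind\{\|g_t\|\le a_i\}$ over them.
\end{enumerate}
By the spacing bound in the proof of Lemma~\ref{lem:search}, the law of $\|\nabla f(x_i)\|$ gives mass at most $L/n\le\epsilon$ to $(a_i,b_i]$, except with probability $(n+1)e^{-L}$. Combining this with Lemma~\ref{lem:conc}, with probability $1-O(1/T)$ all probes satisfy \eqref{eq:trial} and
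\begin{equation}\label{eq:vhat}
\big|(x_i-u)^\top(\hat v_i-v(x_i,\tau))\big|\le7\epsilon D\tau\qquad\text{for all $i$, $u$ and finite $\tau\in[a_i,b_i]$}.
\end{equation}

We choose the points so that some distribution $\nu$ on $x_1,\dots,x_N$ satisfies
\begin{equation}\label{eq:certificate}
\max_{u\in\cW}\sum_i\nu_i(x_i-u)^\top\hat v_i\le\epsilon Da_N .
\end{equation}
For the second bound, run OGD on $z_i=\hat v_i/a_i$ with $\eta=1/\sqrt N$. The uniform $\nu$ works, by \eqref{eq:ogd} and \eqref{eq:abel}.

For the first bound, work in the affine hull of $\cW$ and let $x_i$ be the centroid of
\[
\{u\in\cW:(x_j-u)^\top\hat v_j\ge0\text{ for all }j<i\}.
\]
If some $\hat v_i$ is orthogonal to the hull, then the point mass on $x_i$ works. Otherwise each cut retains at most a fraction $1-1/e$ of the volume \citep{Grunbaum1960}, so a fraction less than $\epsilon^d$ survives all $N$ cuts. If some $u$ had $(x_i-u)^\top\hat v_i>\epsilon Da_N$ for all $i$, then all of $u+\epsilon(\cW-u)$ would survive, which is impossible. The minimax theorem now gives \eqref{eq:certificate}.

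The learner next plays $n$ draws from $\nu$, lets $h$ be the fraction of norms above $b$, and forms the mixture $(\mu,\tau,\beta)$ as in the last two lines of Algorithm~\ref{alg:search}. By \eqref{eq:trial}, \eqref{eq:vhat}, \eqref{eq:certificate} and the spacing bound, with probability $1-O(1/T)$,
\[
|q(\mu,\tau)-\beta|\le2\epsilon\qquad\text{and}\qquad r(\mu,\tau)\le8\epsilon .
\]
It draws its remaining $T-E\ge n$ predictions from $\mu$. By Lemma~\ref{lem:conc}, with probability $1-O(1/T)$ the number of these rounds with norm above $\tau$ lies in $(k,k+7\epsilon T]$. Treating the exploration as an epoch with threshold $0$, the argument for \eqref{eq:account} gives $\ex[\rho_T]\le E+21\epsilon T+O(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gradlower} from Section~\ref{sec:gradient}}\label{app:gradlower}

\begin{proof}
Set
\[
m=\lfloor d/2\rfloor-2,\qquad\gamma=\tfrac1{32}m^{-3/2},\qquad\epsilon=\tfrac1{50}(m/T)^{1/3},\qquad n=\lceil200\epsilon T\rceil .
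\]
For large enough $C$ we have $4\epsilon\le\gamma^2$, $n\le T/4$, $n\epsilon^2\le m/100$ and $2^{m-2}\ge T^2$. The domain consists of the points
\[
w=\big(x_1/\sqrt m,\dots,x_m/\sqrt m,\ z,\ y,\ 0\big),
\]
where $x_1,\dots,x_m,z$ lie in the unit disc of $\RR^2$, $y\in[-1,1]$, and the last one or two coordinates are zero. Its diameter is $2\sqrt3$.

\emph{Addresses.} We encode $\tau\in[0,1]$ by $c_j(\tau)=(\cos2^j\tau,\sin2^j\tau)$ for $j=1,\dots,m$, as in phase estimation \citep{Kitaev1995}. Say that $\tau$ \emph{matches $w$ to depth $j$} if $\|x_i-c_i(\tau)\|\le1/4$ for all $i\le j$. Let $\sigma(w)$ be the smallest element of $[0,1]$ that matches $w$ to the largest possible depth. Define
\[
\chi_j=\min\big\{1,\ (3-2^j|\tau-\sigma(w)|)_+\big\}.
\]
We claim that
\begin{equation}\label{eq:address}
|\tau-\sigma(w)|>2^{-m}\quad\Longrightarrow\quad\sum_{j=1}^m\chi_j\|x_j-c_j(\tau)\|^2\ge\frac1{16}.
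\end{equation}
Indeed, pick $j\in\{1,\dots,m\}$ with $2^j|\tau-\sigma(w)|\in(1,2]$, so that $\chi_i=1$ for all $i\le j$. If $\tau$ matched $w$ to depth $j$, then so would $\sigma(w)$, and $\|c_j(\tau)-c_j(\sigma(w))\|\le1/2$. But this distance is at least $2\sin(1/2)>1/2$. So some $i\le j$ has $\|x_i-c_i(\tau)\|>1/4$.

\emph{The truncated gradients.} The hidden parameter is $\tau^*\in(0,1)$. Let $s_\tau=1$ if $\tau<\tau^*$ and $s_\tau=-1$ otherwise. Let $\iota=\ind\{\|z\|\ge1-\gamma\}$, and call $w$ \emph{informative} if $\iota=1$. For $\tau\in[0,1]$, define $F_w(\tau)\in\RR^d$ by its $x_j$-, $z$- and $y$-blocks
\[
\frac{\chi_j}m\big(x_j-c_j(\tau)\big),\qquad
\chi_m\big(z-c_m(\tau)\big)+(1-\chi_m)\,\iota z,\qquad
\epsilon\,\iota\,s_{\sigma(w)},
\]
with zeros elsewhere. Define the comparator
\[
u(\tau)=\big(c_1(\tau)/\sqrt m,\dots,c_m(\tau)/\sqrt m,\ c_m(\tau),\ -s_\tau,\ 0\big).
\]
Then
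\begin{equation}\label{eq:perround}
(w-u(\tau))^\top F_w(\tau)=H+\epsilon\,\iota\,s_{\sigma(w)}(y+s_\tau),
\end{equation}
where $H$ collects the $x_j$- and $z$-blocks. It satisfies
\begin{equation}\label{eq:H}
H\ge\tfrac12\iota\|z-c_m(\tau)\|^2,\qquad\text{and}\qquad
H\ge4\epsilon\ \text{ unless $\iota=1$ and $|\tau-\sigma(w)|\le2^{-m}$}.
\end{equation}
To check this, suppose first that $|\tau-\sigma(w)|\le2^{-m}$. Then $\chi_m=1$ and $H\ge\|z-c_m(\tau)\|^2$, which is at least $\gamma^2$ if $\iota=0$. Otherwise the $x_j$-blocks contribute at least $2\gamma$, by \eqref{eq:address}. The $z$-block contributes at least $\frac12\iota\|z-c_m(\tau)\|^2-\gamma$, because $z^\top(z-c_m)=\frac12\|z-c_m\|^2-\frac12(1-\|z\|^2)$.

\emph{The losses.} On $\cW$, each loss is $f(w)=g^\top w$, where $g$ is zero or a signed basis vector of one of the blocks above. As $e_d$ is orthogonal to $\cW$, we may take
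\[
\nabla f(w)=g+\sqrt{(4+\ell)^2-\|g\|^2}\;e_d
\]
for any \emph{level} $\ell=\ell(w)\in[-2,3]$. This subgradient has norm $4+\ell$. By applying quantile functions to one uniform variable, we can prescribe the law of $\ell(w)$ given $g$ separately for each $w$.

With probability $3/4$ the round is a \emph{filler}, with $g=0$. Its level is uniform on $[-1,0]$ with probability $(1+y)/2$, and uniform on $[1,2]$ otherwise.

The other rounds realize $F_w$. Each coordinate of the $z$-block of $F_w$ has absolute value at most $2$ and total variation in $\tau$ at most $12$. Its Jordan decomposition writes it as $F^+-F^-$, with $F^\pm$ nondecreasing, $O(2^m)$-Lipschitz and valued in $[0,B]$ for $B=14$. The same holds for the coordinates of the $x_j$-blocks after scaling by $1/m$, so there $B=14/m$. For the $y$-block take $F^\pm=(1\pm\epsilon\iota s_{\sigma(w)})/2$ and $B=1$.

Let $\alpha=1/500$. For each such coordinate $i$, give each of $g=\pm e_i$ probability $\alpha B$, and let
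\[
\pr(g=\pm e_i,\ \ell\le\tau)=\alpha F^\pm(\tau)\qquad\text{for }\tau\in[0,1].
\]
The initial mass $\alpha F^\pm(0)$ is spread uniformly on $[-2,-1]$, and the unused mass uniformly on $[2,3]$. This takes total probability $114\alpha<1/4$. The remainder has $g=0$ and level uniform on $[2,3]$. In this way $\ex[g\ind\{\ell\le\tau\}]=\alpha F_w(\tau)$ for $\tau\in[0,1]$. Levels have density $O(2^m)$, and only fillers have levels in $(-1,0)\cup(1,2)$.

\emph{The cutoff.} Let $\hat\tau=G(\cS_k)-4$ be the largest level of an inlier, and let $\bar y=\frac1T\sum_ty_t$. With probability $1-e^{-\Omega(T)}$, the numbers of fillers with level in $[-1,0]$ and in $[1,2]$ are within $T/16$ of $\frac38T(1+\bar y)$ and $\frac38T(1-\bar y)$. There are $T/2$ inliers and $T/2$ outliers, so on this event $\hat\tau\in[-1,2]$. Moreover, $\hat\tau\le1$ implies $\bar y\ge-1/2$, and $\hat\tau\ge0$ implies $\bar y\le1/2$.

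Let $\tau$ be the multiple of $2^{-m}/T$ in $[0,1]$ closest to $\hat\tau$. Since $0<\tau^*<1$, these implications give $s_\tau\bar y\ge-1/2$.

Apply the Azuma--Hoeffding inequality to the regret below each grid point and to the number of levels in each grid cell. There are at most $4^m$ of each, so with probability $1-O(1/T)$
\begin{equation}\label{eq:sigma}
R_T(u(\tau),\cS_k)\ge\alpha\Sigma-O(\sqrt{mT}),\qquad\text{where }\Sigma=\sum_{t=1}^T(w_t-u(\tau))^\top F_{w_t}(\tau).
\end{equation}

Let $\mathcal B$ be the event that either there are fewer than $n$ informative rounds, or at least half of the first $n$ have $z_t^\top c_m(\tau^*)\le0$. On $\mathcal B$, \eqref{eq:perround} and \eqref{eq:H} give $\Sigma\ge\epsilon T/2$, as the following three cases show.
\begin{itemize}
\item Suppose $|\tau-\tau^*|>2^{-m}$. In each round, either $H\ge4\epsilon$ or $\iota s_{\sigma(w_t)}=s_\tau$. Either way the round contributes at least $\epsilon(1+s_\tau y_t)$, so $\Sigma\ge\epsilon T/2$.
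\item Suppose there are fewer than $n$ informative rounds. Then $\Sigma\ge4\epsilon\cdot\frac34T-2\epsilon T=\epsilon T$.
\item Otherwise $\|c_m(\tau)-c_m(\tau^*)\|\le1$, and at least $n/2$ informative rounds have $\|z_t-c_m(\tau^*)\|\ge4/3$. Each of these has $H\ge1/18$, so $\Sigma\ge n/36-2\epsilon T\ge\epsilon T$.
\end{itemize}

\emph{Hiding $\tau^*$.} It remains to find $\tau^*$ with $\pr(\mathcal B)\ge1/3$. Partition $[0,1]$ into $M=2^{m-2}$ equal intervals, and let $V$ be one of them, chosen uniformly. Stop the game after the $n$th informative round, or at time $T$. Say that the learner \emph{hits} if $\sigma(w_t)\in V$ in some informative round of the stopped game.

Let $P_1$ be the joint law of $V$ and the stopped game when $\tau^*$ is the midpoint of $V$. Let $P_0$ be the law when the $y$-block uses $F^\pm=1/2$ instead. Under $P_0$ the game is independent of $V$, so $P_0(\text{hit})\le n/M$. Only informative rounds contribute to $\mathrm{KL}(P_1\|P_0)$, and each contributes at most $\epsilon^2$. The data processing inequality therefore gives
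\[
P_1(\text{hit})\le\frac{n\epsilon^2+\ln2}{\ln(M/n)}\le\frac13 .
\]

Now shift $\tau^*$ from the midpoint by $\pm\frac\pi22^{-m}$, with a uniform sign. It stays inside $V$, so the law of the stopped game is unchanged on the event that there is no hit. The two values of $c_m(\tau^*)$ are antipodal, so every stopped game satisfies $\mathcal B$ for at least one of the signs. Hence $\pr(\mathcal B)\ge\frac12\cdot\frac23$ on average, and thus for some fixed $\tau^*$.

For this $\tau^*$, \eqref{eq:sigma} gives regret at least $\alpha\epsilon T/2-O(\sqrt{mT})$ with probability at least $1/4$. For large $C$ this is $\Omega(m^{1/3}T^{2/3})$. Since $\rho_T\ge0$ and $DG(\cS_k)\le14\sqrt3$, the theorem follows.
\end{proof}

\end{document}
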